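# Limit Formulas for the Probability that Partial Transposition Increases the Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Slater reported formulas for the probability $Q$ that a two-qubit state with random induced measure satisfies the determinantal inequality $|\rho^{PT}|>|\rho|$. They increase steadily toward $\frac12$ with the ancilla dimension $K$. We study this probability for complex states on $\mathbb C^m\otimes\mathbb C^n$, $2\le m\le n$, as $N=mn\to\infty$, and find that it is no longer monotone.

Let $m$ be fixed or tend to infinity, and let $K/N\to\lambda\in(1,\infty)$. Then $Q\to\frac12$ for $\lambda<\lambda_*$ and $Q\to0$ for $\lambda>\lambda_*$. The threshold solves an explicit transcendental equation, and is about $1.768$ for $m=2$ and $1.827$ for $m\to\infty$. The probability recovers only when $K$ is of order $N^3$. Uniformly for $K\ge2N$,
$$Q=\Phi\Big(-\sqrt{N(m^2-1)(n^2-1)/(6K)}\Big)+o(1),$$
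where $\Phi$ is the standard normal distribution function.

The first value $\frac12$ comes from a parity theorem. For $\lambda$ strictly between $1$ and the positive-partial-transpose threshold, the number of negative eigenvalues of $\rho^{PT}$ is asymptotically uniform modulo every fixed integer. We do not treat $\lambda\le1$, which includes the Hilbert–Schmidt case, or the limit of $Q$ at $\lambda=\lambda_*$.

## I. Introduction

In [1], Slater studied the probability $Q(k,\alpha)$ that the determinant $|\rho^{PT}|$ of the partial transpose of a $4\times4$ density matrix exceeds the determinant $|\rho|$. The state carries the induced measure [2] with ancilla dimension $4+k$, and $\alpha$ is a Dyson-index-like parameter. For complex states, his moment-based computations led to
$$Q(k,1)=\frac12-\frac{4^{k+3}\,\Gamma(k+\frac72)^2\,\Gamma(k+\frac92)}{\pi\,\Gamma(k+5)\,\Gamma(2k+\frac{13}2)}.\tag{1}$$
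The values $\frac4{33},\frac{45}{286},\frac{1553}{8398},\dots$ increase to $\frac12$. For two qubits the inequality implies separability [3], so $Q$ is a part of the separability probability.

The inequality makes sense in every dimension. Does enlarging the ancilla still make it more likely, and how large must the ancilla be before its probability approaches $\frac12$?

Let $2\le m\le n$, $N=mn$ and $K=N+k$. Let $\rho$ be the reduction to $\mathbb C^m\otimes\mathbb C^n$ of a uniformly random pure state on $\mathbb C^m\otimes\mathbb C^n\otimes\mathbb C^K$. Since absolute values will also be needed, we write $\det$ for determinants, and put
$$Q_{m,n}(k)=\operatorname{prob}\big(\det\rho^{PT}>\det\rho\big).$$
Thus $Q_{2,2}(k)=Q(k,1)$. By the *proportional regime* we mean
$$N\to\infty,\qquad K/N\to\lambda\in(1,\infty),\qquad 1/m\to u.\tag{2}$$
Either $m$ is eventually constant and $u=1/m$, or $m\to\infty$ and $u=0$. The known threshold for a positive partial transpose (PPT) is $\lambda_{\rm PPT}=2+2\sqrt{1-u^2}$ [8–10].

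Define
$$\ell(x)=-1-\frac{1-x}{x}\log(1-x)=-\sum_{j\ge1}\frac{x^j}{j(j+1)},$$
$$h(u)=\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}{u^2}=\sum_{j\ge1}\frac{u^{2j-2}}{j(2j-1)},$$
and
$$J_u(\lambda)=\frac{\lambda h(u)}4-\frac{1+\log\lambda}2+\frac12\,\ell\Big(\frac{u^2}\lambda\Big)-\ell\Big(\frac1\lambda\Big).\tag{3}$$

**Theorem 1.** *For $0\le u\le\frac12$, the function $J_u$ has exactly one zero $\lambda_*$ in $(1,\lambda_{\rm PPT})$, and $\frac32<\lambda_*<2$. In the regime (2),*
$$Q_{m,n}(k)\longrightarrow\begin{cases}\frac12,&1<\lambda<\lambda_*,\\[2pt] 0,&\lambda_*<\lambda<\infty.\end{cases}$$

Numerically, $\lambda_*\approx1.768$, $1.801$ and $1.827$ for $m=2$, $m=3$ and $m\to\infty$. In the last case the equation is
$$\frac\lambda4+\frac{1-\log\lambda}2+(\lambda-1)\log\Big(1-\frac1\lambda\Big)=0.$$

**Theorem 2.** *As $N\to\infty$, uniformly over $2\le m\le n$ and $K\ge2N$,*
$$Q_{m,n}(k)=\Phi\left(-\sqrt{\frac{N(m^2-1)(n^2-1)}{6K}}\right)+o(1).\tag{4}$$

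For example, let both subsystems be large. Then $Q_{m,n}$ is near $\frac12$ at $K\approx\frac32N$, and near $0$ at $K=2N$ and at $K=N^2$. It is near $\Phi(-1)\approx0.159$ at $K\approx N^3/6$, and near $\frac12$ again for $K\gg N^3$.

The two occurrences of $\frac12$ have different causes. For $K\gg N^3$, the laws of $\rho$ and $\rho^{PT}$ nearly coincide. For $1<\lambda<\lambda_*$, the determinant of $\rho^{PT}$ is exponentially larger in modulus than that of $\rho$, and its sign is asymptotically a fair coin.

**Theorem 3.** *In the regime (2), suppose $1<\lambda<\lambda_{\rm PPT}$.*

*(a) $N^{-1}\log|\det\rho^{PT}/\det\rho|\to J_u(\lambda)$ in probability.*

*(b) For each fixed integer $q\ge2$, the number of negative eigenvalues of $\rho^{PT}$ is asymptotically uniform modulo $q$. In particular, $\operatorname{prob}(\det\rho^{PT}>0)\to\frac12$.*

## II. Procedures

### A. Previous analyses

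Slater and Dunkl [4] studied the division of the Hilbert–Schmidt ($k=0$) separability probability into two halves by the determinantal inequality. The total Hilbert–Schmidt probabilities were later proved by Lovas and Andai [5] for two rebits and by Huong and Khoi [6] for two qubits. The recent fixed-spectrum analysis [7] confirms the conjectured total two-qubit probabilities for $K\le20$.

In large dimensions, the limiting spectrum of $\rho^{PT}$ was found by Aubrun [8], Banica and Nechita [9], and Fukuda and Śniady [10]. Thresholds are also known for separability [11] and for moment-based PPT criteria [12]. These results do not determine the sign of $\det\rho^{PT}$, which changes whenever a single eigenvalue crosses zero. We know of no earlier treatment of that sign, or of $Q_{m,n}$, in large dimensions.

The scale $K\asymp N^3$ is familiar from the comparison of Wishart and Gaussian matrices [13]. The likelihood expansion in Sec. VI C follows Rácz and Richey [14]. Here it is applied jointly to a matrix and its partial transpose.

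### B. Present analyses

We first show that a Wishart matrix is close in total variation to a matrix with an independent Gaussian summand (Sec. III). Partial transposition preserves the law of that summand. This lets us control both the modulus of the determinant (Sec. IV) and its sign (Sec. V). Section VI treats $K/N\to\infty$.

Give the $N\times N$ Hermitian matrices the inner product $\operatorname{tr}AB$. Partial transposition is a linear isometric involution fixing $I$. We write $\|H\|$ for the operator norm, $\mu_H$ for the empirical eigenvalue distribution, and $\mathcal N(H)$ for the number of negative eigenvalues. Divided differences are written $a[x,y]=(a(x)-a(y))/(x-y)$, with $a[x,x]=a'(x)$. Positive constants $C,\gamma$ do not depend on $N$ and may change from line to line.

Let $X$ be an $N\times K$ matrix of independent standard complex Gaussians, and let $W=XX^*/K$. Then $\rho$ has the law of $W/\operatorname{tr}W$, so we may replace $\rho$ by $W$ in all three theorems. For $k\ge0$, the density of $W$ is
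$$f(H)\propto(\det H)^k\,e^{-K\operatorname{tr}H}\,\mathbf 1_{H>0}.\tag{5}$$
Throughout, $G$ is a GUE matrix, with density proportional to $e^{-N\operatorname{tr}G^2/2}$. Then $G^{PT}$ is also a GUE matrix.

We use the following known facts. Put $c=1/\lambda$ and $g_\nu(z)=\int(z-x)^{-1}\nu(dx)$.

**(F1)** [8–10] In the regime (2), $\mu_{W^{PT}}$ converges weakly in probability to a compactly supported law $\nu$. On the upper half-plane, $g=g_\nu(z)$ satisfies
$$z=\frac1g+R(g),\qquad R(g)=\frac{1+cg}{1-c^2u^2g^2}.\tag{6}$$
This is a shifted semicircle law for $u=0$, and otherwise a free difference of free Poisson laws.

**(F2)** [17] In the regime (2), $\mu_W$ converges to the Marchenko–Pastur law on $[x_-,x_+]$, where $x_\pm=(1\pm\sqrt c)^2$. The spectrum leaves any fixed neighborhood of this interval with probability $O(e^{-\gamma N})$. Also, $N^{-1}\log\det W\to\ell(c)$ in probability.

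**(F3)** (Pastur's theorem [17].) Let $B_N$ be deterministic Hermitian matrices with $\mu_{B_N}\to\beta$, and let $t>0$. Then $\mu_{B_N+\sqrt tG}$ converges weakly in probability to a law whose Cauchy transform satisfies $g(z)=g_\beta(z-tg(z))$.

**(F4)** [18, Theorem 1] For every Hermitian $B$ and interval $S$, we have $\mathbb E\,\mu_{B+\sqrt tG}(S)\le C|S|/\sqrt t$, with $C$ absolute.

We also need a standard norm bound. Write $W=I+\varepsilon Y$, where $\varepsilon=\sqrt{N/K}$.

**Lemma 1.** *There are absolute constants $C_0\ge3$ and $\gamma>0$ such that, for $K\ge N$ and $s\ge C_0$, each of $\|Y\|$ and $\|Y^{PT}\|$ exceeds $s$ with probability at most $e^{-\gamma Ns}$.*

*Proof.* For a unit vector $v$, we have $v^*W^{PT}v=K^{-1}\sum_jX_j^*MX_j$, where the $X_j$ are the columns of $X$ and $M=(vv^*)^{PT}$. The matrix $M$ has trace $1$ and Hilbert–Schmidt norm $1$. Bernstein's inequality gives
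$$\operatorname{prob}\big(|v^*W^{PT}v-1|>x\big)\le2e^{-\gamma K\min(x,x^2)}.$$
Take $x=\varepsilon s/2$ and sum over a $\frac14$-net of at most $9^{2N}$ unit vectors. The same proof applies to $W$. ∎

## III. A Gaussian component of the Wishart matrix

**Proposition 1.** *Suppose $K/N\to\lambda\in(1,\infty)$. There are $t_0,C_1>0$, depending only on $\lambda$, with the following property. For each $t\in(0,t_0]$ there are random Hermitian matrices $A=A_{N,t}$, independent of $G$, such that*
$$\limsup_{N\to\infty}d_{TV}\big(W,\;A+\sqrt t\,G\big)\le C_1t.$$
*Consequently,*
$$\limsup_{N\to\infty}d_{TV}\big(W^{PT},\;A^{PT}+\sqrt t\,G\big)\le C_1t.\tag{7}$$

We run the heat equation approximately backward within a family of unitarily invariant ensembles. Reverse heat flow was introduced for Wigner matrices in [15]. Choosing an evolution that cancels the leading error is also the principle behind the approximate transport maps of [16].

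### A. The family of ensembles

Put $\delta=x_-/10$ and $I_j=[x_--j\delta,\,x_++j\delta]$. Let $\Omega$ be the convex set of Hermitian matrices with spectrum in $I_4$.

For a real analytic function $a=V'$ on $I_4$, let $P_a$ be the probability measure on $\Omega$ with density proportional to $e^{-N\operatorname{tr}V(H)}$. Write $\bar\mu_a=\mathbb E_a\mu_H$. By (5), the law of $W$ conditioned on $\Omega$ is $P_{a_0}$, where
$$a_0(x)=\frac KN-\frac{k}{Nx}.$$
Since $\lambda>1$, there is $\kappa>0$ such that $a_0'\ge2\kappa$ on $I_6$ for large $N$.

For $\delta<r\le2\delta$, let $\mathcal B_r$ be the space of bounded analytic functions on $\{z:\operatorname{dist}(z,I_4)<r\}$ that are real on the real axis, with the supremum norm $\|\cdot\|_r$. Call $a\in\mathcal B_r$ *admissible* if $\|a-a_0\|_r<\kappa\delta$.

For admissible $a$, Cauchy's estimate gives $a'\ge\kappa$ on $I_4$. The Hessian of $\operatorname{tr}V(H)$ has eigenvalues $a[x_i,x_j]\ge\kappa$, where the $x_i$ are the eigenvalues of $H$. The Brascamp–Lieb inequality [19] on $\Omega$ therefore gives
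$$\operatorname{Var}_a\phi\le\frac{\mathbb E_a|\nabla\phi|^2}{N\kappa},\qquad\text{and hence}\qquad\operatorname{Var}_a\operatorname{tr}\psi(H)\le\frac1\kappa\sup_{I_4}|\psi'|^2.\tag{8}$$

We next claim that, uniformly over admissible $a$,
$$P_a(\operatorname{spec}H\not\subset I_2)\le Ce^{-\gamma N}.\tag{9}$$
The Holley–Preston inequality [20] states that a probability density $p_2$ on $\mathbb R^N$ stochastically dominates another, $p_1$, if
$$p_1(x)p_2(y)\le p_1(x\wedge y)\,p_2(x\vee y)\quad\text{for all }x,y.$$
Let $p_1$ be the density of the ordered eigenvalues under $P_a$. Let $p_2$ be their density under $P_{a_0}$, translated by $\delta$.

The common factor $\prod_{i<j}(x_j-x_i)_+^2$ satisfies the required inequality, because each of its factors is a log-concave function of a difference. The one-particle factors satisfy it because $a(x)\ge a_0(x-\delta)$ on $I_4$, and because their supports are $I_4$ and $I_4+\delta$. Likewise, $a(x)\le a_0(x+\delta)$ gives the opposite comparison with the translate by $-\delta$. Now (9) follows from (F2), applied to $I_1$.

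### B. Evolution equation for the potential

Consider the equation
$$\partial_sa_s=\mathcal F(a_s),\qquad\mathcal F(a)(x)=\partial_x\Big(-\tfrac12a(x)^2+\int a[x,y]\,\bar\mu_a(dy)\Big),\tag{10}$$
starting from $a_0$. We show that it can be solved on a time interval independent of $N$.

For $y\in I_4$, the maximum principle and Cauchy's estimate bound the $\mathcal B_r$ norms of $a[\cdot,y]$ and $\partial_ya[\cdot,y]$ by $C\|a\|_r$.

Let $a=V'$ and $\tilde a=\tilde V'$ be admissible. Along the segment joining them, the derivative of $\int\psi\,d\bar\mu$ is $-\operatorname{Cov}\big(\operatorname{tr}\psi(H),\operatorname{tr}(\tilde V-V)(H)\big)$. By (8),
$$\Big|\int\psi\,d(\bar\mu_a-\bar\mu_{\tilde a})\Big|\le\frac1\kappa\sup_{I_4}|\psi'|\;\|a-\tilde a\|_r.$$
The expression in parentheses in (10) is therefore bounded and Lipschitz as a map from the admissible ball into $\mathcal B_r$. Differentiating it gives, for $\delta<r'<r\le2\delta$,
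$$\|\mathcal F(a)-\mathcal F(\tilde a)\|_{r'}\le\frac{C\|a-\tilde a\|_r}{r-r'},\qquad\|\mathcal F(a_0)\|_{r'}\le\frac C{2\delta-r'}.$$

These are the hypotheses of the abstract Cauchy–Kovalevskaya theorem [21]. It provides a $C^1$ solution in $\mathcal B_{3\delta/2}$ that remains admissible for $|s|\le t_0$, where $t_0>0$ depends only on $C$, $\kappa$ and $\delta$.

### C. Error in the heat equation

Let $f_s$ be the density of $P_{a_s}$, and let $V_s(x)=\int_{x_-}^xa_s$. Adding $\sqrt t\,G$ to a random matrix acts on densities by $e^{t\Delta/2N}$. Inside $\Omega$, direct differentiation gives
$$\Big(\frac\Delta{2N}-\partial_s\Big)f_s=e_sf_s,\qquad e_s=N\operatorname{tr}\Big(\partial_sV_s+\frac{a_s^2}2\Big)(H)-\frac12\sum_{i,j}a_s[x_i,x_j]+\text{const}(s).$$
By (10),
$$\frac{\partial e_s}{\partial x_i}=N\int\partial_xa_s[x_i,y]\;(\bar\mu_{a_s}-\mu_H)(dy).$$
Insert the representation
$$\partial_xa_s[x,y]=\frac1{2\pi i}\oint\frac{a_s(\zeta)\,d\zeta}{(\zeta-x)^2(\zeta-y)},$$
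with the contour at distance $\delta$ from $I_4$. This yields
$$\max_i\Big|\frac{\partial e_s}{\partial x_i}\Big|\le C\oint\big|\operatorname{tr}(\zeta-H)^{-1}-\mathbb E\operatorname{tr}(\zeta-H)^{-1}\big|\,|d\zeta|.$$
The right side has bounded second moment by (8). Thus $\mathbb E|\nabla e_s|^2\le CN$, and a second use of (8) gives
$$\operatorname{Var}e_s\le C.\tag{11}$$

To remove the boundary of $\Omega$, set $\Theta(H)=\chi(\operatorname{tr}\varphi(H))$. Here $\chi$ and $\varphi$ are fixed smooth functions with values in $[0,1]$, such that $\varphi=0$ on $I_2$, $\varphi=1$ outside $I_3$, $\chi=1$ near $0$, and $\chi=0$ on $[1,\infty)$. Then $\Theta f_s$ is smooth and supported in the interior of $\Omega$.

On $\Omega$, the first two derivatives of $\Theta$ and the quantities $e_s$, $\nabla\log f_s$ and $\partial_s\log f_s$ are bounded by powers of $N$. By (9), uniformly in $s$,
$$\Big\|\Big(\frac\Delta{2N}-\partial_s\Big)(\Theta f_s)-e_sf_s\Big\|_{L^1}=o(1).$$
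Moreover,
$$\int\Big(\frac\Delta{2N}-\partial_s\Big)(\Theta f_s)=\int_\Omega(1-\Theta)\,\partial_sf_s=o(1).$$
Hence $\mathbb Ee_s=o(1)$, and (11) gives $\mathbb E|e_s|\le C$.

Integrate the derivative of $e^{-s\Delta/2N}(\Theta f_s)$ over $-t\le s\le0$. Since the heat semigroup contracts $L^1$,
$$\big\|\Theta f_0-e^{t\Delta/2N}(\Theta f_{-t})\big\|_{L^1}\le Ct.$$
By (9) and (F2), removing $\Theta$ and the conditioning on $\Omega$ costs $o(1)$. Taking $A$ with density $f_{-t}$ proves Proposition 1. ∎

## IV. Modulus of $\det\rho^{PT}$ and the threshold $\lambda_*$

We work in the regime (2). Put
$$\Lambda(c)=\int\log|x|\,\nu(dx),\qquad w=c(1-cu^2),\qquad c_0=1/\lambda_{\rm PPT}.$$
Since $u\le\frac12$, the quantity $w$ increases with $c\in(0,1)$, and $4w>1$ exactly when $c>c_0$.

### A. The Cauchy transform at the origin

**Lemma 2.** *The limit $g_0=\lim_{\eta\downarrow0}g_\nu(i\eta)$ exists, and*
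$$g_0=\frac{-1-i\sqrt{4w-1}}{2w}\quad(c>c_0),\qquad g_0=\frac{-2}{1+\sqrt{1-4w}}\quad(c\le c_0).\tag{12}$$

*Proof.* Equation (6) reads $zg(1-c^2u^2g^2)=1+g+wg^2$. Suppose $|g_\nu(i\eta)|\to\infty$ along a sequence. Dividing by $g^2$ and using $i\eta\,g_\nu(i\eta)\to\nu(\{0\})$ gives $-c^2u^2\nu(\{0\})=w$, which is impossible.

Thus $g_\nu(i\eta)$ stays bounded, and by continuity it converges to a root of $1+g+wg^2$. For $4w\ge1$, the condition $\operatorname{Im}g\le0$ identifies the root.

For $4w<1$, both roots exceed $-1/c$. Indeed, the quadratic equals $1-u^2>0$ there, and its vertex $-1/(2w)$ lies to the right. At either root,
$$\frac{dz}{dg}=-\frac{1+2wg}{g^2(1+cg)}.$$
Since $\operatorname{Im}z>0>\operatorname{Im}g$, this derivative cannot be positive at $g_0$. That selects the larger root. ∎

### B. Formula for $\Lambda(c)$

On the upper half-plane,
$$\int\log(z-x)\,\nu(dx)=zg-1-\log g-\int_0^gR(v)\,dv,$$
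because both sides have derivative $g$ and their difference vanishes at infinity. Taking real parts at $z=i\eta$ and letting $\eta\downarrow0$ gives
$$\Lambda(c)=-1-\log|g_0|-\operatorname{Re}\int_0^{g_0}R(v)\,dv.\tag{13}$$
In particular, $\Lambda$ is finite and continuous, and $\Lambda(0+)=0$.

For $u>0$, partial fractions give
$$\int_0^gR(v)\,dv=-\frac{(1+u)\log(1-cug)+(1-u)\log(1+cug)}{2cu^2}.$$
When $c>c_0$, we have $|g_0|^2=1/w$ and $|1\mp cug_0|^2=(1\pm u)/(1-cu^2)$. Hence
$$\Lambda(c)=\frac{\log c-1}2+\frac{h(u)}{4c}+\frac12\ell(cu^2)=\ell(c)+J_u(1/c)\qquad(c>c_0).\tag{14}$$
For $u=0$ the same formula follows from $\int_0^gR=g+cg^2/2$.

### C. Convergence of the log-determinant

**Proposition 2.** *In the regime (2), $N^{-1}\log|\det W^{PT}/\det W|\to\Lambda(c)-\ell(c)$ in probability.*

*Proof.* For $\eta>0$, write $\log|x|=\log\max(|x|,\eta)-\log_+(\eta/|x|)$. By (F1) and Lemma 1, the integral of the first term against $\mu_{W^{PT}}$ converges in probability to its integral against $\nu$. The latter tends to $\Lambda(c)$ as $\eta\downarrow0$.

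For $H=A^{PT}+\sqrt t\,G$, (F4) gives $\mathbb E\int\log_+(\eta/|x|)\,d\mu_H\le C\eta/\sqrt t$. By (7) and Markov's inequality,
$$\limsup_{N\to\infty}\operatorname{prob}\Big(\int\log_+(\eta/|x|)\,d\mu_{W^{PT}}>\sqrt\eta\Big)\le C_1t+C\sqrt{\eta/t}.$$
Let $\eta\downarrow0$ and then $t\downarrow0$. Finally, apply (F2) to $\det W$. ∎

Together with (14), this proves Theorem 3(a).

### D. The single change of sign

Put $D(c)=c(\Lambda(c)-\ell(c))$, so that $D(0+)=0$. With $y=cg_0$, formula (13) becomes
$$c\Lambda(c)=\operatorname{Re}\Big[c\log c-c-c\log(-y)-\int_0^y\frac{1+v}{1-u^2v^2}\,dv\Big].$$
The bracket is stationary in $y$, because $1/g_0+R(g_0)=0$. Therefore $(c\Lambda)'=-\log|g_0|$ for $c\ne c_0$. Since $(c\ell)'=\log(1-c)$,
$$D'(c)=-\log\big((1-c)|g_0|\big).$$

For $c<c_0$, we have $c<\frac12$ and $1-4w<(1-2c)^2$. Then (12) gives $1/|g_0|<1-c$, so $D'<0$. Thus $D<0$ on $(0,c_0]$.

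For $c>c_0$, the derivative $D'=\frac12\log w-\log(1-c)$ is strictly increasing. Thus $D$ is strictly convex on $[c_0,1)$.

Finally, $1\le h(u)<1.05$, and $\ell$ decreases from $\ell(0)=0$. Hence
$$J_u(2)<0.525-\tfrac12(1+\log2)-\ell(\tfrac12)<-0.01,$$
$$J_u(\tfrac32)\ge0.375-\tfrac12(1+\log\tfrac32)+\tfrac12\ell(\tfrac16)-\ell(\tfrac23)>0.07.$$
It follows that $D$ has exactly one zero $1/\lambda_*$ in $(0,1)$, that $\frac32<\lambda_*<2$, and that
$$\Lambda(c)-\ell(c)\ \text{ has the sign of }\ \lambda_*-\lambda\qquad\text{for all }\lambda>1.\tag{15}$$

## V. Sign of $\det\rho^{PT}$

### A. A bound on the characteristic function

For determinantal processes with Hermitian kernels, particle counts are sums of independent Bernoulli variables [23]. The kernel of $B+\sqrt t\,G$ is not Hermitian in general. We obtain the auxiliary bound we need by counting sign changes, as in the theory of Chebyshev systems.

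**Lemma 3.** *For deterministic Hermitian $B$, $t>0$, $H=B+\sqrt t\,G$ and real $\vartheta$,*
$$\big|\mathbb Ee^{i\vartheta\mathcal N(H)}\big|\le\exp\big(-(1-\cos\vartheta)\operatorname{Var}\mathcal N(H)\big).$$

*Proof.* By continuity we may assume that the eigenvalues $b_j$ of $B$ are distinct. The eigenvalue density of $H$ is proportional to $\det[x_i^{j-1}]\det[\phi_j(x_i)]$, where $\phi_j(x)=e^{-N(x-b_j)^2/2t}$ [22]. Andréief's identity gives
$$\mathbb Ez^{\mathcal N}\propto\det\Big[\int x^{i-1}\phi_j(x)\,(z\mathbf 1_{x<0}+\mathbf 1_{x>0})\,dx\Big]_{i,j=1}^N.$$
Suppose this vanishes at a nonreal $z$. Then there is a nonzero complex polynomial $P$, of degree less than $N$, such that $\psi=P\cdot(z\mathbf 1_{x<0}+\mathbf 1_{x>0})$ is orthogonal to every $\phi_j$.

Write $P=P_1P_2$, where $P_1$ is monic with only real zeros and $P_2$ has no real zeros. Bridge the jump of $\psi/P_1$ at the origin by a straight segment. The resulting curve avoids $0$, and its argument has total variation at most $\pi\deg P_2+|\arg z|$.

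The average number of times this curve meets a line through $0$ is therefore less than $\deg P_2+1$. Some line is met at most $\deg P_2$ times. So, for some real $\tau$, the function $\operatorname{Re}(e^{i\tau}\psi)$ has finitely many zeros and at most $N-1$ sign changes.

The $\phi_j$ are distinct real exponentials times a common positive factor. Hence some real combination of them changes sign at exactly those points and vanishes nowhere else. Its integral against $\operatorname{Re}(e^{i\tau}\psi)$ is nonzero, a contradiction.

All zeros are thus real, and so $\mathbb Ez^{\mathcal N}=\prod_j(1-p_j+p_jz)$ with $p_j\in[0,1]$. The claim follows from
$$|1-p+pe^{i\vartheta}|^2=1-2p(1-p)(1-\cos\vartheta),\qquad\operatorname{Var}\mathcal N=\sum_jp_j(1-p_j).\qquad∎$$

### B. Divergence of the variance

**Lemma 4.** *Fix $t>0$ and $1<\lambda<\lambda_{\rm PPT}$. Let $B_N$ be deterministic Hermitian matrices of bounded norm, and let $H=B_N+\sqrt t\,G$. If $\mu_H\to\nu$ in probability, then $\operatorname{Var}\mathcal N(H)\to\infty$.*

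*Proof.* We use an argument of Mermin–Wagner type. Let $p_N$ be the density of $\mathbb E\mu_H$, which is continuous. Appendix A shows that
$$p_N(0)\to-\operatorname{Im}g_0/\pi>0.\tag{16}$$

For real $\varphi\in C_c^\infty(\mathbb R)$, the vector field $H\mapsto\varphi(H)$ has a symmetric derivative with eigenvalues $\varphi[x_i,x_j]$. Put
$$Z=\frac Nt\operatorname{tr}\big((H-B_N)\varphi(H)\big)-\sum_{i,j}\varphi[x_i,x_j].$$
Gaussian integration by parts gives $\mathbb EZ=0$ and $\mathbb E[Z\operatorname{tr}\psi(H)]=\mathbb E\operatorname{tr}(\psi'\varphi)(H)$ for smooth $\psi$ with bounded derivative. It also gives
$$\mathbb EZ^2=N^2\,\mathbb E\Big[\frac1t\int\varphi^2\,d\mu_H+\iint\varphi[x,y]^2\,d\mu_H\,d\mu_H\Big].$$

Letting $\psi$ approach $\mathbf 1_{(-\infty,0)}$, we get $\operatorname{Cov}(\mathcal N,Z)=-N\varphi(0)p_N(0)$. By (F4), $\nu$ has a bounded density. The Cauchy–Schwarz inequality and (16) now give
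$$\liminf_{N\to\infty}\operatorname{Var}\mathcal N\ge\frac{\gamma\,\varphi(0)^2}{\int\varphi^2\,dx+\iint\varphi[x,y]^2\,dx\,dy},$$
with $\gamma>0$ independent of $\varphi$. The denominator is the squared $H^{1/2}(\mathbb R)$ norm of $\varphi$. Point evaluation is unbounded in this norm, so the right side can be made arbitrarily large. ∎

### C. Proofs of Theorems 3(b) and 1

Fix $t\in(0,t_0]$ and $\vartheta\in(0,2\pi)$. By (F1) and Lemma 1, there are $\eta_N\to0$ such that $W^{PT}$ belongs, with probability tending to $1$, to
$$\mathcal E_N=\{H:\ \|H\|\le1+C_0,\ \ d(\mu_H,\nu)\le\eta_N\}.$$
Here $d$ is any metric for weak convergence. Call a Hermitian matrix $B$ *good* if $\operatorname{prob}(B+\sqrt t\,G\in\mathcal E_N)\ge\frac12$. By (7), the probability that $A^{PT}$ is not good is at most $2C_1t+o(1)$.

Let $B_N$ be any sequence of good matrices. Their norms are bounded, since $\|G\|\le3$ with probability tending to $1$. Along any subsequence on which $\mu_{B_N}$ converges, (F3) gives a deterministic limit for $\mu_{B_N+\sqrt tG}$. Goodness forces that limit to be $\nu$. Lemmas 3 and 4 therefore give
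$$\sup_{B\text{ good}}\big|\mathbb Ee^{i\vartheta\mathcal N(B+\sqrt tG)}\big|\to0.$$
Conditioning on $A$ and using (7) once more,
$$\limsup_{N\to\infty}\big|\mathbb Ee^{i\vartheta\mathcal N(W^{PT})}\big|\le4C_1t.$$
The left side does not depend on $t$, so it is zero. Taking $\vartheta=2\pi j/q$ for $0<j<q$ proves Theorem 3(b). ∎

For Theorem 1, the assertions about $\lambda_*$ were proved in Sec. IV D. Now combine Proposition 2 with (15). If $\lambda>\lambda_*$, then $|\det W^{PT}|<\det W$ with probability tending to $1$, so $Q_{m,n}(k)\to0$. If $1<\lambda<\lambda_*$, the reverse inequality holds with probability tending to $1$. In that case
$$Q_{m,n}(k)=\operatorname{prob}(\det W^{PT}>0)+o(1)\to\tfrac12.\qquad∎$$

## VI. Asymptotics of $Q_{m,n}(k)$ for large ancillas

Put $\theta=\sqrt{N^3/K}$. To prove Theorem 2, it suffices to consider sequences along which $1/m$, $K/N$ and $\theta$ have limits, the last two possibly infinite. If $K/N$ has a finite limit $\lambda\ge2$, both sides of (4) tend to zero by Theorem 1. We therefore assume $K/N\to\infty$.

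### A. $Q_{m,n}(k)$ as an overlap of two densities

The density of $W^{PT}$ is $\tilde f(H)=f(H^{PT})$. Where both densities are positive, (5) gives $\tilde f/f=(\det H^{PT}/\det H)^k$.

The polynomial $\det H^{PT}-\det H$ is not identically zero. Otherwise $H$ and $H^{PT}$ would always have the same spectrum, which fails for an entangled pure state. Ties therefore have measure zero.

Partial transposition exchanges the regions $\tilde f>f$ and $\tilde f<f$. So, for $k\ge1$,
$$\operatorname{prob}\big(W^{PT}>0,\ \det W^{PT}>\det W\big)=\frac12\int\min(f,\tilde f)=\frac{1-d_{TV}(W,W^{PT})}2.\tag{17}$$
By Lemma 1, the left side is $Q_{m,n}(k)+o(1)$.

### B. The range $N\ll K\ll N^3$

Suppose $\theta\to\infty$. In Wick's formula for the centered third moments, only the two 3-cycles contribute (cf. [10, eq. (2.9)]). Thus
$$\mathbb E\operatorname{tr}(W-I)^3=\frac{N^3+N}{K^2},\qquad\mathbb E\operatorname{tr}(W^{PT}-I)^3=\frac{m^3n+mn^3}{K^2}.$$
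The statistic $S=\operatorname{tr}Y^3-\operatorname{tr}(Y^{PT})^3$ therefore has mean
$$\mathbb ES=\theta(1-m^{-2})(1-n^{-2})\ge\tfrac9{16}\theta.$$

We have $dY=(NK)^{-1/2}(dX\,X^*+X\,dX^*)$, and partial transposition is an isometry. Hence
$$|\nabla_XS|^2\le C\|W\|\big(\|Y\|^4+\|Y^{PT}\|^4\big).$$
The Gaussian Poincaré inequality and Lemma 1 give $\operatorname{Var}S\le C$. So $S>0$ with probability tending to $1$.

Since $S$ changes sign under partial transposition, $d_{TV}(W,W^{PT})\to1$. By (17), both sides of (4) tend to zero.

### C. The range $K\gtrsim N^3$

Suppose $\theta\to\theta_0\in[0,\infty)$. Let $L$ be the density of the law of $Y$ relative to that of $G$. By (5), with $\varepsilon=\theta/N$,
$$L(Y)\propto\exp\Big(k\operatorname{tr}\log(I+\varepsilon Y)-K\varepsilon\operatorname{tr}Y+\frac N2\operatorname{tr}Y^2\Big)\mathbf 1_{I+\varepsilon Y>0}.$$
Put $T(Y)=\operatorname{tr}Y^3-3\operatorname{tr}Y$. On the set $\|Y\|\le C_0$, Taylor expansion gives, for a constant $Z_N$,
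$$L(Y)=\frac1{Z_N}\exp\Big(\frac\theta3T(Y)+\frac{\theta^2}{4N}\operatorname{tr}(2Y^2-Y^4)+O(N^{-1})\Big).\tag{18}$$
The middle term is bounded on this set. At $Y=G$ it tends to zero in probability, by the semicircle law. Also, $T(G)$ converges in law to a centered normal variable of variance $3$ [25].

On $\|G\|\le C_0$, the variable $T(G)$ agrees with $\operatorname{tr}\psi(G)$ for a fixed odd Lipschitz function $\psi$. The latter has mean zero and is uniformly sub-Gaussian, by Gaussian concentration. So the exponential in (18), evaluated at $G$ and restricted to this set, is uniformly integrable.

Lemma 1 gives $\mathbb E[L(G)\mathbf 1_{\|G\|\le C_0}]\to1$. Hence $Z_N\to e^{\theta_0^2/6}$, and
$$L(G)=\exp\Big(\frac{\theta_0}3T(G)-\frac{\theta_0^2}6\Big)+o(1)\quad\text{in probability}.\tag{19}$$
The variables $L(G)$ are nonnegative with mean $1$, and their limit law has mean $1$. They are therefore uniformly integrable. The same statements hold for $L(G^{PT})$.

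Now $T(G)$ is the Wick-ordered form of $\operatorname{tr}G^3$, so $T(G)$ and $T(G^{PT})$ lie in the third Wiener chaos. Of the six pairings between two cubic traces, three produce three index loops and three produce one. Partial transposition interchanges these classes in one tensor factor. Hence
$$\operatorname{Var}T(G)=\frac{3(N^3+N)}{N^3},\qquad\operatorname{Cov}\big(T(G),T(G^{PT})\big)=\frac{3(m^3n+mn^3)}{N^3},$$
and so
$$\operatorname{Var}\big(T(G)-T(G^{PT})\big)=6(1-m^{-2})(1-n^{-2}).$$

The Peccati–Tudor theorem [26] states that, for vectors in a fixed Wiener chaos with convergent covariances, componentwise convergence to normal laws implies joint convergence. By (19), $(L(G),L(G^{PT}))$ converges in law to $(e^{\xi_1},e^{\xi_2})$. Here $(\xi_1,\xi_2)$ is an exchangeable Gaussian pair with $\mathbb Ee^{\xi_i}=1$ and
$$\sigma^2:=\operatorname{Var}(\xi_1-\xi_2)=\lim\frac{2N(m^2-1)(n^2-1)}{3K}.$$

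Under the probability weighted by $e^{\xi_1}$, the difference $\xi_1-\xi_2$ is normal with mean $\sigma^2/2$ and variance $\sigma^2$. Therefore
$$\frac12\int\min(f,\tilde f)=\frac12\,\mathbb E\min\big(L(G),L(G^{PT})\big)\longrightarrow\frac12\,\mathbb E\min(e^{\xi_1},e^{\xi_2})=\Phi(-\sigma/2).$$
The last equality also holds when $\sigma=0$. With (17), this completes the proof of Theorem 2. ∎

## VII. Concluding Remarks

The closing section of [1] raised the possibility of a relation between its $k\to\infty$ asymptotics and the high-dimensional results of Aubrun, Szarek and Ye. For $m=n=d$, the PPT threshold is $K\sim4d^2$ [8], and the separability threshold is of order $d^3$ up to logarithms [11]. The determinantal inequality registers neither. In the range treated here, its transitions occur at $K\approx1.827\,d^2$ and at $K\asymp d^6$.

For two qubits, the test $\det\rho^{PT}<0$ detects every entangled state [3]. In the regime (2) with $1<\lambda<\lambda_{\rm PPT}$, almost all states fail to be PPT, and Theorem 3 shows that the same test detects asymptotically half of them.

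For two qubits, the positivity condition in (17) follows from the determinantal inequality. So, for $k\ge1$, $Q(k,1)$ is exactly the least error probability in deciding, with equal priors, whether a given matrix is an induced random state or the partial transpose of one.

Three cases remain open.

1. We expect the limit $\frac12$ to persist for $0<\lambda\le1$. Proposition 1, however, needs the spectrum of $W$ to stay away from zero.
2. At $\lambda=\lambda_*$, the answer should depend on lower-order terms of $\log|\det\rho^{PT}|$.
3. For real and quaternionic states, the determinantal eigenvalue density used in Lemma 3 is not available.

## Appendix A: The mean density at the origin

We prove (16). It is contained in T. Shcherbina's steepest-descent analysis of the deformed GUE [24, Sec. 3]. We give a short argument for the case needed here, using the curve studied by Biane [27].

Let $b_j\in[-M,M]$ be the eigenvalues of $B_N$. Passing to a subsequence, assume $\mu_{B_N}\to\beta$. Put
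$$S(v)=\frac{v^2}2+\frac tN\sum_j\log(v-b_j),\qquad U=\operatorname{Re}S.$$
By (F3) and Lemma 2, the point $-tg_0$ of the upper half-plane is a zero of $v+tg_\beta(v)$. By Hurwitz's theorem, $S'$ has a zero $z_N=x_N+iy_N\to-tg_0$.

The Brézin–Hikami–Johansson formula ([22]; [24, Proposition 1]) reads
$$p_N(0)=\frac1{t(2\pi i)^2}\int d\zeta\oint dv\;\frac{e^{N(S(\zeta)-S(v))/t}}{\zeta-v}.\tag{A1}$$
The $v$-contour surrounds the $b_j$ counterclockwise, and $\zeta$ runs upward along a vertical line disjoint from it.

*The $v$-contour.* Define
$$y(x)=\inf\Big\{y>0:\ \frac tN\sum_j\frac1{(x-b_j)^2+y^2}\le1\Big\}.$$
This continuous function is at most $\sqrt t$, is positive at each $b_j$, and vanishes for $|x|\ge M+\sqrt t$. We use its graph over $|x|\le M+\sqrt t$, together with the mirror image. Each positive level is attained at most $2N$ times, so this contour has length $O(N)$.

The graph passes through $z_N$, and $\psi(x)=S'(x+iy(x))$ is real. Where $y(x)>0$, differentiation and Jensen's inequality give, with $v=x+iy(x)$,
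$$|yy'|\le2M+\sqrt t,\qquad\psi'=\frac{|S''|^2}{\operatorname{Re}S''}\ge\operatorname{Re}S''=\frac{2ty^2}N\sum_j|v-b_j|^{-4}\ge\frac{2y^2}t.$$
On intervals where $y=0$, we have $\psi'=S''\ge0$. Also, $\frac d{dx}U(x+iy(x))=\psi(x)$ and $\psi(x_N)=0$.

Hence $U\ge U(z_N)$ on the contour. Since $y_N$ is bounded below, there are fixed $\eta,\gamma>0$ such that the graph has bounded slope for $|x-x_N|<\eta$, while $U\ge U(z_N)+\gamma$ for $|x-x_N|\ge\eta$.

*The $\zeta$-contour.* We use the line $\operatorname{Re}\zeta=x_N$. With $d_j=x_N-b_j$,
$$\partial_yU(x_N+iy)=-y\,(y^2-y_N^2)\,\frac tN\sum_j\frac1{(d_j^2+y^2)(d_j^2+y_N^2)}.$$
The last factor, including $t/N$, is at least $1/(\max_jd_j^2+y^2)$. It follows that
$$U(x_N+iy)\le U(z_N)-\gamma(|y|-y_N)^2.$$

*Conclusion.* The new contours cross only at $z_N$ and $\bar z_N$. The residue at $v=\zeta$ contributes
$$\frac1{2\pi it}\int_{\bar z_N}^{z_N}d\zeta=\frac{y_N}{\pi t}$$
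to (A1). In the remaining double integral, the part with $|\operatorname{Re}v-x_N|\ge\eta$ is $O(Ne^{-\gamma N/t})$. By the slope bound, the other part is at most
$$C\int_{\mathbb R}\Big(1+\big|\log\big||y|-y_N\big|\big|\Big)\,e^{-\gamma N(|y|-y_N)^2/t}\,dy=o(1).$$
Thus $p_N(0)=y_N/(\pi t)+o(1)\to-\operatorname{Im}g_0/\pi$. ∎
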